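\documentclass[12pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=2.9cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Ex}[Th]{Example}

\newcommand{\Car}{\mathcal{C}_{ar}}
\newcommand{\Ccm}{\mathcal{C}_{cm}}
\newcommand{\Cev}{\mathcal{C}_{ev}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title[The optimal rate of $D_1$-convergence of Archimedean copulas]{On the optimal rate of $D_1$-convergence of uniformly convergent Archimedean copulas, and consequences to dependence measures}
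\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Within the Archimedean class, uniform convergence of copulas is known to imply convergence of their conditional distributions. We determine the exact order of this implication when one conditions on a single coordinate and compares the conditional distributions in the metric $D_1$. For every fixed $d\ge 2$, the largest $D_1$-distance of two $d$-dimensional Archimedean copulas at uniform distance at most $\delta$ is of order $(\delta\log(1/\delta))^{1-1/d}$. For completely monotone generators it is of order $\delta\log^2(1/\delta)$. Neither bound can be replaced by one of smaller order, even if the constant may depend on one of the two copulas. On the bivariate Archimedean class, Chatterjee's coefficient has a modulus of continuity of order $\delta\log(1/\delta)$ and the dependence measure $\zeta_1$ has one of order $\sqrt{\delta}$. Both orders are attained at independence. In particular, neither measure is Lipschitz continuous on this class, in contrast to the bivariate Extreme Value class.
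\end{abstract}

\maketitle

\section*{Keywords}
Archimedean copula, Extreme Value copula, Markov kernel, modulus of continuity, dependence measure, Chatterjee's coefficient

\section{Introduction}
Suppose that $A$ and $B$ are copulas whose uniform distance $\delta$ is small. In general this says nothing about their conditional distributions, since the completely dependent copulas are uniformly dense (see \cite{Nelsen}). For Archimedean copulas the situation is different. Continuing work of Charpentier and Segers \cite{CS}, Kasper, Fuchs and Trutschnig \cite{KFT} proved that if bivariate Archimedean copulas converge uniformly to an Archimedean limit, then almost all conditional distributions converge weakly. They proved the same for Extreme Value copulas. In both classes it follows that the sequence converges in the metric $D_1$ of \cite{T11}, the $L^1$-distance of the conditional distribution functions. It also follows that the dependence measures $\zeta_1$ of \cite{T11} and $r$ of \cite{DSS} are continuous. The latter is the population version of Chatterjee's coefficient \cite{Chatterjee}.

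These results have since been extended to Archimedean copulas of arbitrary dimension $d$, in \cite{KDT} for conditioning on $d-1$ coordinates and in \cite{Kasper} for conditioning on one coordinate. Related continuity results concern stochastically monotone copulas \cite{SS}, Archimax copulas \cite{DT} and Chatterjee's coefficient in various models \cite{AF}. Rates for estimating conditional distributions under Lipschitz assumptions are derived in \cite{AW}. As far as we know, however, the results for the full Archimedean class are qualitative: they do not say how small $\delta$ has to be for the conditional distributions to be close.

The arguments in \cite{KFT} rest on convexity. If two convex functions with bounded slopes are at uniform distance $\delta$, then their derivatives are at $L^1$-distance $O(\sqrt\delta)$, so one might expect the rate $\sqrt{\delta}$ in both bivariate classes. This is correct for Extreme Value copulas. We will show that it is false for Archimedean copulas, and we determine the true rate in every dimension. Conditioning on one coordinate, the largest possible value of $D_1(A,B)$ for $d$-dimensional Archimedean copulas is of order
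$$
\Big(\delta\log\frac1\delta\Big)^{1-1/d}.
$$
No smoothness or strictness is assumed. For completely monotone generators one might guess the formal limit $\delta\log(1/\delta)$, but the true order is $\delta\log^2(1/\delta)$. In the bivariate case we also determine the moduli of continuity of $\zeta_1$ and $r$. The outcome for $d=2$ is as follows, where every entry is both an upper and a lower bound up to constants.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
 & $D_1$ & $\zeta_1$ & $r$\\ \hline
Archimedean & $\sqrt{\delta\log(1/\delta)}$ & $\sqrt\delta$ & $\delta\log(1/\delta)$\\
Archimedean, completely monotone & $\delta\log^2(1/\delta)$ & $\delta$ & $\delta$\\
Extreme Value & $\sqrt\delta$ & $\delta$ & $\delta$
\end{tabular}
\end{center}
The last row and the entries $\delta$ are elementary and are included for comparison. We do not determine optimal constants, and we do not treat conditioning on several coordinates.

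Some of the tools are classical. The exponent $1-1/d$ is that of the Landau--Kolmogorov inequality, and approximation by piecewise polynomials on graded meshes is standard in nonlinear approximation (see \cite{DeVore}). Log-periodic perturbations of generators have served as counterexamples before, for instance to identifiability in \cite{Tedesco}. The point specific to our problem is that the normalized generators do not form a compact family, and their slopes may range over arbitrarily many scales. We show that at accuracy $\delta$ each section of the copula involves only $O(\log(1/\delta))$ of these scales, and we construct generators for which that many scales contribute at once.

Section 2 fixes the notation. Section 3 treats Archimedean copulas of dimension $d$, and Section 4 treats completely monotone generators and fixed limits. Section 5 is devoted to $\zeta_1$ and $r$, and Section 6 to the comparison with Extreme Value copulas. In Section 7 we derive confidence sets which are valid uniformly over the Archimedean class.

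\section{Notation and preliminaries}
Throughout, $d\ge2$ is fixed and $\delta\in(0,\frac12)$. We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $d$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Lebesgue measure is denoted by $\lambda$, the total variation of a function by $\TV$, the product copula by $\Pi$ and the uniform metric by $d_\infty$. Recall that copulas are $1$-Lipschitz in each coordinate.

Points of $[0,1]^d$ are written as $(x,\by)$ with $\by=(y_2,\dots,y_d)$. For a $d$-dimensional copula $C$ let $K_C$ be the Markov kernel of the last $d-1$ coordinates given the first one. For every $\by$ we have $K_C(x,[\mathbf 0,\by])=\partial_1C(x,\by)$ for almost every $x$. Hence
\begin{equation}\label{eq:V}
V_{A,B}(\by):=\int_0^1\big|K_A(x,[\mathbf 0,\by])-K_B(x,[\mathbf 0,\by])\big|\dd x=\TV\big(A(\cdot,\by)-B(\cdot,\by)\big).
\end{equation}
The metrics of \cite{FT,T11} are
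$$
D_1(A,B)=\int_{[0,1]^{d-1}}V_{A,B}(\by)\dd\by,\qquad D_\infty(A,B)=\sup_{\by}V_{A,B}(\by),
$$
and $D_2(A,B)=\|\partial_1A-\partial_1B\|_{L^2([0,1]^d)}$. Clearly $D_1\le D_\infty$ and $D_2^2\le D_1\le D_2$. Total variation is lower semicontinuous under pointwise convergence. By \eqref{eq:V} and Fatou's lemma, so are $D_1$ and $D_\infty$. For $d=2$ we consider the dependence measures
$$
\zeta_1(C)=3D_1(C,\Pi),\qquad r(C)=6\int_{[0,1]^2}(\partial_1C)^2\dd x\dd y-2=6D_2^2(C,\Pi).
$$

\begin{Def}
For a family $\mathcal F$ of copulas and $D\in\{D_1,D_2,D_\infty\}$ we set
$$
\Omega_D(\mathcal F,\delta):=\sup\{D(A,B):A,B\in\mathcal F,\ d_\infty(A,B)\le\delta\}.
$$
The moduli $\Omega_{\zeta_1}$ and $\Omega_r$ are defined in the same way, with $|\zeta_1(A)-\zeta_1(B)|$ and $|r(A)-r(B)|$ in place of $D(A,B)$.
\end{Def}
These moduli are non-decreasing in $\delta$, so it suffices to prove our lower bounds for small $\delta$.

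A \emph{generator} is a continuous non-increasing function $\psi:[0,\infty]\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ which is strictly decreasing where it is positive. It is \emph{strict} if it is positive on $[0,\infty)$. We put $\varphi(x)=\inf\{s:\psi(s)=x\}$ (this is the function called generator in \cite{KFT}) and
$$
C_\psi(x_1,\dots,x_d)=\psi\big(\varphi(x_1)+\dots+\varphi(x_d)\big).
$$
By \cite[Theorem 2.2]{MN}, $C_\psi$ is a copula if and only if $\psi$ is $d$-monotone. This means that on $(0,\infty)$ we have $(-1)^k\psi^{(k)}\ge0$ for $k\le d-2$, and that $(-1)^{d-2}\psi^{(d-2)}$ is non-increasing and convex. For smooth $\psi$ it amounts to $(-1)^k\psi^{(k)}\ge0$ for $k\le d$. If this inequality holds for all $k$, then $\psi$ is \emph{completely monotone}; by Bernstein's theorem it is then the Laplace transform of a probability measure on $(0,\infty)$. The corresponding families of $d$-dimensional copulas are denoted by $\Car^d$ and $\Ccm^d$. Both classes of generators are closed under rescaling of the argument and under mixtures (see \cite{MN}).

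For all $s_1,\dots,s_d\in[0,\infty]$ we have
\begin{equation}\label{eq:param}
C_\psi(\psi(s_1),\dots,\psi(s_d))=\psi(s_1+\dots+s_d).
\end{equation}
Applying this to two $d$-monotone generators and using the Lipschitz property gives
\begin{equation}\label{eq:lip}
d_\infty(C_\psi,C_{\tilde\psi})\le(d+1)\|\psi-\tilde\psi\|_\infty .
\end{equation}

We call $\psi$ \emph{regular} if it is smooth on $(0,\infty)$ and $\psi''>0$. Completely monotone generators are regular. Every $d$-monotone generator $\psi$ is the uniform limit of the regular $d$-monotone generators
$$
s\mapsto\Big(1-\frac1n\Big)\int\psi(sv)\varrho_n(v)\dd v+\frac1n e^{-s},
$$
where $\varrho_n$ is a smooth probability density supported in $[1,1+\frac1n]$.

For regular $\psi$ we write $f=-\psi'$. This is a strictly decreasing probability density on $(0,\infty)$, so $tf(t)\le1$ for all $t>0$. If $\by$ has a zero coordinate or $\by=(1,\dots,1)$, then all copulas have the same section $C(\cdot,\by)$. Otherwise $t=\sum_i\varphi(y_i)$ lies in $(0,\infty)$, and $C_\psi(\cdot,\by)$ has the derivative
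\begin{equation}\label{eq:kappa}
\kappa_t(x):=\frac{f(s+t)}{f(s)}\in[0,1],\qquad x=\psi(s)\in(0,1).
\end{equation}

\section{Archimedean copulas}
We start with the main result.

\begin{Th}\label{main}
For every $d\ge2$,
$$
\Omega_{D_1}(\Car^d,\delta)\asymp\Omega_{D_\infty}(\Car^d,\delta)\asymp\Big(\delta\log\frac1\delta\Big)^{1-1/d}.
$$
\end{Th}

The proof takes several steps. We first reduce the upper bound to an approximation problem for a single copula. A function on $[0,1]$ is a \emph{piecewise polynomial with $n$ pieces} if $[0,1]$ splits into $n$ intervals on each of which it is a polynomial. Continuity is not required.

\begin{Lemma}\label{transfer}
Let $h_1,h_2$ be absolutely continuous on $[0,1]$ with $\|h_1-h_2\|_\infty\le\delta$. Suppose that $\|h_i'-p_i\|_1\le\eta$ for $i=1,2$, where $p_i$ is a piecewise polynomial with at most $n$ pieces of degree less than $m$. Then $\|h_1'-h_2'\|_1\le4nm\delta+4\eta$.
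\end{Lemma}
\begin{proof}
Put $h=h_1-h_2$ and $p=p_1-p_2$. The unit interval splits into at most $2nm$ intervals $J$ on which $p$ does not change sign. On each of them
$$
\int_J|p|=\Big|\int_Jp\Big|\le2\delta+\int_J|p-h'|.
$$
Summing gives $\|p\|_1\le4nm\delta+2\eta$, and $\|h'\|_1\le\|p\|_1+2\eta$.
\end{proof}

Next we single out the scales which matter. Let $\psi$ be regular, $t>0$ and $L\in\mathbb N$. The non-empty sets among
\begin{equation}\label{eq:blocks}
\{s>0:2^{j-1}<tf(s)\le2^j\},\qquad -L<j\le L,
\end{equation}
will be called \emph{blocks}. They are adjacent bounded intervals, and there are at most $2L$ of them. If $tf(s)>2^L$, then $\kappa_t(\psi(s))\le f(t)/f(s)\le2^{-L}$. The set where $tf(s)\le2^{-L}$ is a half-line with left endpoint $s_0\ge0$, and
$$
\int_0^{\psi(s_0)}(1-\kappa_t)\dd x=\psi(s_0)-\psi(s_0+t)\le2^{-L}.
$$
Thus, outside the images of the blocks under $\psi$, the two constants $0$ and $1$ approximate $\kappa_t$ with an $L^1$-error of at most $2^{1-L}$.

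\begin{Lemma}\label{approx}
Let $\psi$ be regular and $d$-monotone, let $t>0$, and let $L,m\in\mathbb N$. Then there is a piecewise polynomial $p$ with $\lesssim mL$ pieces of degree at most $d-2$ such that
$$
\|\kappa_t-p\|_1\lesssim m^{1-d}+2^{-L}.
$$
\end{Lemma}
\begin{proof}
Consider a block with endpoints $a<b$, on which $F/2<f\le F$, and let $I$ be its image under $\psi$. It suffices to approximate $\kappa_t$ on $I$ with $\lesssim m$ pieces and an error $\lesssim\lambda(I)m^{1-d}$.

For $k\ge1$ put $\sigma_k=2^{-k}(b-a)$ and $J_k=\psi([a+\sigma_k,a+2\sigma_k])$. These intervals cover the interior of $I$, and
\begin{equation}\label{eq:lengths}
\lambda(J_k)\le F\sigma_k\le2^{1-k}\lambda(I).
\end{equation}
We claim that
\begin{equation}\label{eq:der}
\int_{J_k}|\kappa_t^{(d-1)}|\dd x\lesssim(F\sigma_k)^{2-d}.
\end{equation}
Let $a<s'<s$. Since $(-1)^if^{(i)}\ge0$ for $i\le d-1$, all terms in the Taylor expansion of $f(s')$ around $s$ up to order $d-2$ are non-negative, and so is the remainder. Letting $s'\downarrow a$ we obtain
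\begin{equation}\label{eq:taylor}
|f^{(i)}(s)|\le i!\,F\sigma_k^{-i}\qquad(s\ge a+\sigma_k,\ 0\le i\le d-2).
\end{equation}
Consequently,
\begin{equation}\label{eq:top}
\int_{a+\sigma_k}^\infty|f^{(d-1)}(s)|\dd s\le|f^{(d-2)}(a+\sigma_k)|\lesssim F\sigma_k^{2-d}.
\end{equation}
We have $\frac{\mathrm d}{\mathrm dx}=-\frac1{f(s)}\frac{\mathrm d}{\mathrm ds}$. By induction, $\kappa_t^{(d-1)}(x)$ is therefore a linear combination, with coefficients depending only on $d$, of the terms
$$
f(s)^{1-d}\,\frac{f^{(i_0)}(s+t)}{f(s)}\prod_{\nu=1}^l\frac{f^{(i_\nu)}(s)}{f(s)},
$$
where $l,i_0\ge0$, $i_1,\dots,i_l\ge1$ and $i_0+\dots+i_l=d-1$. We integrate such a term against $f(s)\dd s$ over $[a+\sigma_k,a+2\sigma_k]$, where $f\asymp F$. If all orders are at most $d-2$, then \eqref{eq:taylor} gives the bound $(F\sigma_k)^{1-d}F\sigma_k$ up to a constant. Otherwise exactly one factor is differentiated, and \eqref{eq:top} gives the bound $F^{1-d}F\sigma_k^{2-d}$. This proves \eqref{eq:der}.

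Now put $m_k=m2^{-k/d}$. If $m_k\ge1$, cut $J_k$ into $\lceil m_k\rceil$ equal intervals, and on each of them let $p$ be the Taylor polynomial of $\kappa_t$ of degree $d-2$ at the left endpoint. By the integral form of the remainder and \eqref{eq:der},
$$
\int_{J_k}|\kappa_t-p|\dd x\le\Big(\frac{F\sigma_k}{m_k}\Big)^{d-1}\int_{J_k}|\kappa_t^{(d-1)}|\dd x\lesssim F\sigma_km_k^{1-d}.
$$
The intervals $J_k$ with $m_k<1$ form one further piece, on which we set $p=0$. For them the bound $F\sigma_km_k^{1-d}$ holds because $0\le\kappa_t\le1$. We have used at most $1+2\sum_km_k\lesssim m$ pieces. By \eqref{eq:lengths} the total error is
$$
\lesssim\lambda(I)m^{1-d}\sum_{k\ge1}2^{-k/d}\lesssim\lambda(I)m^{1-d}.\qedhere
$$
\end{proof}

For the lower bound we perturb the Clayton generator. For $\theta\ge1$, $\omega>0$ and $\varepsilon\ge0$ define
\begin{equation}\label{eq:chi}
\chi_{\theta,\omega,\varepsilon}(s):=(1+s)^{-1/\theta}\big(1+\varepsilon\sin(\omega\log(1+s))\big).
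\end{equation}

\begin{Lemma}\label{generator}
The function $\chi_{\theta,\omega,\varepsilon}$ is a strict $d$-monotone generator if
$$
\varepsilon\prod_{j=0}^{d-1}\Big(1+\frac{\omega^2}{(j+1/\theta)^2}\Big)^{1/2}\le\frac12 .
$$
It is completely monotone if the same holds with the product taken over all $j\ge0$.
\end{Lemma}
\begin{proof}
Write $\alpha=1/\theta$ and $(z)_k=z(z+1)\cdots(z+k-1)$. Then
$$
(-1)^k\chi_{\theta,\omega,\varepsilon}^{(k)}(s)=(1+s)^{-\alpha-k}\Big((\alpha)_k+\varepsilon\operatorname{Im}\big((\alpha-\ii\omega)_k(1+s)^{\ii\omega}\big)\Big).
$$
The assumption gives $\varepsilon|(\alpha-\ii\omega)_k|\le\frac12(\alpha)_k$ for $0\le k\le d$, respectively for all $k$. Hence the right-hand side is positive. The values at $0$ and $\infty$ are $1$ and $0$.
\end{proof}

We now let the Clayton parameter grow like $\log(1/\delta)$. A fixed portion of the unit interval then contains of the order of $\log(1/\delta)$ scales.

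\begin{Lemma}\label{lower}
For all sufficiently small $\delta$ there are strict $d$-monotone generators $\psi,\tilde\psi$ with $\|\psi-\tilde\psi\|_\infty\le\delta/(d+1)$ and
$$
D_1(C_\psi,C_{\tilde\psi})\gtrsim\Big(\delta\log\frac1\delta\Big)^{1-1/d}.
$$
\end{Lemma}
\begin{proof}
Put $\omega=e^\theta$ and $\varepsilon=(2\theta(2\omega)^d)^{-1}$, and choose $\theta$ such that $\varepsilon=\delta/(d+1)$. Then $\theta\asymp\log(1/\delta)$ and
\begin{equation}\label{eq:size}
\varepsilon\omega\theta\asymp\omega^{1-d}\asymp(\varepsilon\theta)^{1-1/d}\asymp\Big(\delta\log\frac1\delta\Big)^{1-1/d}.
\end{equation}
The product in Lemma \ref{generator} is at most $\theta(2\omega)^d$. So $\psi=\chi_{\theta,\omega,0}$ and $\tilde\psi=\chi_{\theta,\omega,\varepsilon}$ are strict $d$-monotone generators at distance at most $\varepsilon$. Let $A=C_\psi$ and $B=C_{\tilde\psi}$. By \eqref{eq:size} it suffices to show that $V_{A,B}(\by)\gtrsim\varepsilon\omega\theta$ for all $\by\in[\frac13,\frac23]^{d-1}$ and large $\theta$. All error terms below are uniform in $\by$ and $z$.

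Write $y_i=\tilde\psi(s_i)$ and $t=\sum_is_i$. Then $1+s_i=y_i^{-\theta}(1+O(\varepsilon\theta))$. For large $\theta$ this gives $s_i\ge1$, $t\le4^\theta$ and
$$
t':=\sum_i(y_i^{-\theta}-1)=t\,(1+O(\varepsilon\theta)).
$$
Let $h=\pi/\omega$ and $Z=[\log t+\theta/2,\log t+\theta]$. For $z\in Z\cup(Z+h)$ and large $\theta$ we have
\begin{equation}\label{eq:range}
te^{-z}\le\omega^{-1/2},\qquad\tfrac1{12}\le(e^z+t)^{-1/\theta}\le1.
\end{equation}
We parametrize the first coordinate by the decreasing function
$$
x(z)=\tilde\psi(e^z-1)=e^{-z/\theta}(1+\varepsilon\sin\omega z).
$$
By \eqref{eq:param},
$$
B(x(z),\by)=(e^z+t)^{-1/\theta}\big(1+\varepsilon\sin(\omega\log(e^z+t))\big).
$$
For the Clayton copula $A$ we obtain from \eqref{eq:range} that
\begin{align*}
A(x(z),\by)&=\big(x(z)^{-\theta}+t'\big)^{-1/\theta}\\
&=(1+\varepsilon\sin\omega z)\big(e^z+t(1+O(\varepsilon\theta))\big)^{-1/\theta}\\
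&=(1+\varepsilon\sin\omega z)(e^z+t)^{-1/\theta}+O(\varepsilon\omega^{-1/2}).
\end{align*}
Setting $G(z)=\sin(\omega\log(e^z+t))-\sin\omega z$, we conclude that
$$
\Delta(z):=(B-A)(x(z),\by)=\varepsilon(e^z+t)^{-1/\theta}G(z)+O(\varepsilon\omega^{-1/2}).
$$
The derivative of $\log(e^z+t)$ is $1+O(\omega^{-1/2})$, so $G(z+h)=-G(z)+O(\omega^{-1/2})$ for $z\in Z$. Using \eqref{eq:V}, Fubini's theorem and \eqref{eq:range} we get
\begin{equation}\label{eq:shift}
V_{A,B}(\by)\ge\frac1h\int_Z|\Delta(z+h)-\Delta(z)|\dd z\ge\frac{\varepsilon\omega}{6\pi}\Big(\int_Z|G|\dd z-O(1)\Big).
\end{equation}

It remains to show that the two sines in $G$ do not cancel. On $Z$, each of the phases $\Phi_\pm(z)=\omega(\log(e^z+t)\pm z)$ has a monotone derivative of absolute value at least $\omega t/(e^z+t)\ge\frac12$. Integration by parts gives $\int_Z\cos\Phi_\pm\dd z=O(1)$. Therefore
$$
\int_Z|G|\dd z\ge-\int_ZG(z)\sin\omega z\dd z=\int_Z\sin^2\omega z\dd z+O(1)=\frac\theta4+O(1).
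$$
Inserting this into \eqref{eq:shift} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $D_1\le D_\infty$, both lower bounds follow from Lemma \ref{lower} and \eqref{eq:lip}. For the upper bound let $A,B\in\Car^d$ satisfy $d_\infty(A,B)\le\delta$, and assume first that both generators are regular. Put $L=\lceil\log_2(1/\delta)\rceil$, so that $\delta L\le1$, and put $m=\lceil(\delta L)^{-1/d}\rceil$. Lemma \ref{approx} is uniform in $t$. Hence it applies to all non-trivial sections of $A$ and of $B$, and Lemma \ref{transfer} yields
$$
V_{A,B}(\by)\lesssim mL\delta+m^{1-d}+\delta\lesssim(\delta L)^{1-1/d}
$$
for every $\by$. The general case follows by approximation with regular generators, using \eqref{eq:lip} and the lower semicontinuity of $D_\infty$.
\end{proof}

\section{Completely monotone generators}
We turn to the generators which define a copula in every dimension.

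\begin{Th}\label{cm}
For every $d\ge2$,
$$
\Omega_{D_1}(\Ccm^d,\delta)\asymp\Omega_{D_\infty}(\Ccm^d,\delta)\asymp\delta\log^2\frac1\delta .
$$
\end{Th}

We need analogues of Lemma \ref{approx} and Lemma \ref{lower}. In the first one, both the number of pieces and the degree are of order $L$.

\begin{Lemma}\label{approxcm}
Let $\psi$ be completely monotone, $t>0$ and $L\in\mathbb N$. Then there is a piecewise polynomial $p$ with $\lesssim L$ pieces of degree at most $L$ such that $\|\kappa_t-p\|_1\lesssim L2^{-L}$.
\end{Lemma}
\begin{proof}
The function $f$ is the Laplace transform of a positive measure. Hence $\log f$ is convex, and $f$ is holomorphic in the right half-plane with $|f(z)|\le f(\operatorname{Re}z)$. As before, only the blocks \eqref{eq:blocks} have to be treated.

Let $l_1,\dots,l_n$, with $n\le2L$, be the lengths of the blocks from left to right. Across each block $\log f$ decreases by $\log2$, except that the decrease may be smaller for the first one. Convexity of $\log f$ therefore gives $l_1\le\dots\le l_n$. Moreover $l_n\le2^Lt$, because $f>2^{-L}/t$ on the blocks and $\int f=1$. Put $l_0=0$ and
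$$
\beta_i=\max\{2^{-L}t,\,l_{i-1}\},\qquad i=1,\dots,n+1.
$$
If the $i$-th block has left endpoint $a$, we cut it at those of the points $a+2^k\beta_i$, $k\ge0$, which lie in its interior. This produces at most $2+\log_2(\beta_{i+1}/\beta_i)$ intervals. Since $\beta_{n+1}/\beta_1\le4^L$, there are at most $6L$ intervals altogether.

If $\beta_i=2^{-L}t$ and $J$ is the first interval of the $i$-th block, we set $p=0$ on $\psi(J)$. This causes an error of
$$
\int_Jf(s+t)\dd s\le2^{-L}tf(t)\le2^{-L}.
$$
Let $J$ be any other interval, let $\sigma$ be its length, and let $s$ be an interior point. By construction, $s-\sigma$ is not smaller than the left endpoint of the same or of the preceding block. Hence $|f(z)|\le4f(s)$ for $\operatorname{Re}z>s-\sigma$. On the unit disc, the function
$$
H(w)=\frac{\psi(s)-\psi(s+\sigma w)}{\sigma f(s)}
$$
thus satisfies $H(0)=0$, $H'(0)=1$ and $|H'|\le4$. By the Schwarz lemma, $|H'(w)-1|\le\frac12$ for $|w|\le\frac1{10}$. So $H$ is injective on this smaller disc, and by Rouch\'e's theorem its image contains the open disc of radius $\frac1{20}$ around $0$.

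It follows that $\varphi$, and with it $\kappa_t=f(\varphi+t)/f(\varphi)$, extends holomorphically to the disc around $\psi(s)$ of radius
$$
\sigma f(s)/20\ge\lambda(\psi(J))/40,
$$
and that $|\kappa_t|\le8$ there. We cut $\psi(J)$ into $40$ equal parts, and on each part we let $p$ be the Taylor polynomial of degree $L$ at the midpoint. Cauchy's estimates give $|\kappa_t-p|\le8\cdot2^{-L}$ on $\psi(J)$. Adding up the errors proves the lemma.
\end{proof}

The mechanism of the lower bound differs from that in Lemma \ref{lower}. The copulas are now close to $\Pi$, and the oscillations accumulate near $x=1$.

\begin{Lemma}\label{lowercm}
For all sufficiently small $\delta$ there are completely monotone generators $\psi,\tilde\psi$ with $\|\psi-\tilde\psi\|_\infty\le\delta/(d+1)$ and $D_1(C_\psi,C_{\tilde\psi})\gtrsim\delta\log^2(1/\delta)$.
\end{Lemma}
\begin{proof}
Put $\varepsilon=e^{-2\theta}$ and choose $\theta$ such that $\varepsilon^2=\delta/(d+1)$. For $\omega=\theta$, the infinite product in Lemma \ref{generator} is at most
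$$
(1+\theta^4)^{1/2}\Big(\frac{\sinh\pi\theta}{\pi\theta}\Big)^{1/2}=o(e^{2\theta}).
$$
For large $\theta$ we therefore have two completely monotone generators
\begin{align*}
\psi(s)&=(1-\varepsilon)e^{-s}+\varepsilon\chi_{\theta,\theta,0}(e^\theta s),\\
\tilde\psi(s)&=(1-\varepsilon)e^{-s}+\varepsilon\chi_{\theta,\theta,\varepsilon}(e^\theta s).
\end{align*}
Their difference
$$
g(s):=\tilde\psi(s)-\psi(s)=\varepsilon^2(1+e^\theta s)^{-1/\theta}\sin\big(\theta\log(1+e^\theta s)\big)
$$
satisfies $|g|\le\varepsilon^2$ and $|g'(s)|\le\varepsilon^2(\theta+1)/s$.

Let $A=C_\psi$ and $B=C_{\tilde\psi}$. As $\theta\to\infty$, both $\psi$ and $f=-\psi'$ converge uniformly to $e^{-s}$. Hence, uniformly on $[\frac14,1]^d$,
$$
\partial_iA(\bx)=\frac{f(\sum_j\varphi(x_j))}{f(\varphi(x_i))}=\prod_{j\ne i}x_j+o(1).
$$
Fix $\by\in[\frac13,\frac23]^{d-1}$, write $y_i=\tilde\psi(s_i)$, and put $t=\sum_is_i$ and $Y=\prod_iy_i$. For large $\theta$ we have $t\ge\frac13$. Let $0\le s\le e^{-\theta/2}$, so that $\psi(s)=1-o(1)$ and $g(s+t)=g(t)+o(\varepsilon^2)$. By \eqref{eq:param},
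$$
B(\tilde\psi(s),\by)=A\big(\psi(s),\psi(s_2),\dots,\psi(s_d)\big)+g(s+t).
$$
The mean value theorem now gives, uniformly in $s$ and $\by$,
$$
(B-A)(\tilde\psi(s),\by)=\Big(g(t)-\sum_i\frac Y{y_i}g(s_i)\Big)-Yg(s)+o(\varepsilon^2).
$$
The bracket does not depend on $s$. As $s$ runs through $[0,e^{-\theta/2}]$, the argument of the sine in $g$ increases by more than $\theta^2/2$, while $(1+e^\theta s)^{-1/\theta}\ge1/e$. So there are $\gtrsim\theta^2$ successive points at which $g$ has alternating signs and absolute value at least $\varepsilon^2/e$. Since $Y\ge3^{1-d}$, eq. \eqref{eq:V} yields
$$
V_{A,B}(\by)\gtrsim\varepsilon^2\theta^2\asymp\delta\log^2(1/\delta).
$$
Integrating over $\by$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cm}]
The upper bound follows from Lemma \ref{transfer} and Lemma \ref{approxcm} with $L=\lceil\log_2(1/\delta)\rceil$. The lower bound follows from Lemma \ref{lowercm} and \eqref{eq:lip}.
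\end{proof}

In our examples both copulas vary with $\delta$, whereas \cite{KFT} considers sequences with a fixed limit. The next result shows that no rate of smaller order holds for every fixed limit.

\begin{Cor}\label{fixed}
Let $\mathcal F$ be $\Car^d$ or $\Ccm^d$. Let $\rho:(0,1)\to(0,\infty)$ be non-decreasing with $\rho(\delta)=o(\Omega_{D_1}(\mathcal F,\delta))$ as $\delta\to0$. Then there are $C,C_1,C_2,\ldots\in\mathcal F$ with $0<d_\infty(C_n,C)\to0$ and
$$
\lim_{n\to\infty}\frac{D_1(C_n,C)}{\rho(d_\infty(C_n,C))}=\infty .
$$
\end{Cor}
\begin{proof}
By the two theorems and Lemmas \ref{lower} and \ref{lowercm}, we can choose $\delta_n\downarrow0$ and copulas $A_n,B_n\in\mathcal F$ with strict generators $\psi_n,\tilde\psi_n$ such that
$$
\|\psi_n-\tilde\psi_n\|_\infty\le\frac{\delta_n}{d+1},\qquad D_1(A_n,B_n)\ge n2^{nd+1}\rho(\delta_n).
$$
Given $1=R_0\le R_1\le\cdots$, let $C\in\mathcal F$ have the generator
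$$
\psi(s)=\sum_{j\ge1}2^{-j}\psi_j(s/R_j).
$$
Let $C_n$ be obtained by replacing $\psi_n$ with $\tilde\psi_n$ in this sum. Then $d_\infty(C_n,C)\le\delta_n$ by \eqref{eq:lip}.

Fix $n$ and suppose that $R_n/R_{n-1}$ and $R_{n+1}/R_n$ are both at least $T$. For $0<s<\infty$,
$$
\big|\psi(R_ns)-2^{-n}(1+\psi_n(s))\big|\le\sum_{j<n}\psi_j(Ts)+\sum_{j>n}2^{-j}\big(1-\psi_j(s/T)\big).
$$
The right-hand side does not involve the $R_j$ and tends to $0$ as $T\to\infty$. By \eqref{eq:param} and the Lipschitz property,
$$
2^nC\big(2^{-n}(\mathbf 1+\bx)\big)-1\longrightarrow A_n(\bx),\qquad\bx\in(0,1)^d,
$$
uniformly over the admissible sequences $(R_j)$. The same holds for $C_n$ and $B_n$. By lower semicontinuity there is a number $T_n\ge1$ such that $T\ge T_n$ implies
$$
D_1(C_n,C)\ge\int_{[2^{-n},2^{1-n}]^d}|\partial_1C_n-\partial_1C|\dd\bx\ge2^{-nd-1}D_1(A_n,B_n)\ge n\rho(\delta_n).
$$
It remains to choose $R_n=R_{n-1}\max\{T_{n-1},T_n\}$, where $T_0=1$.
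\end{proof}

\section{The dependence measures $\zeta_1$ and $r$}
In this section $d=2$. Theorem \ref{main} bounds the moduli of both dependence measures by a multiple of $\sqrt{\delta\log(1/\delta)}$, but this is optimal for neither of them.

\begin{Th}\label{dep}
We have
$$
\Omega_{\zeta_1}(\Car^2,\delta)\asymp\sqrt\delta,\qquad\Omega_r(\Car^2,\delta)\asymp\Omega_{D_2}(\Car^2,\delta)^2\asymp\delta\log\frac1\delta .
$$
All three lower bounds remain valid if one of the two copulas is required to be $\Pi$.
\end{Th}

The upper bounds rest on a substitute for monotonicity of the Markov kernel in $x$.

\begin{Lemma}\label{variation}
Let $C\in\Car^2$ have a regular generator, let $x_0,y\in(0,1)$, and put $w=x_0-C(x_0,y)>0$. Then the total variation of $\partial_1C(\cdot,y)$ on $[x_0,1)$ is at most $3+2\log(1/w)$.
\end{Lemma}
\begin{proof}
Let $t=\varphi(y)$ and write $\kappa_t=a/b$ with $a(x)=tf(\varphi(x)+t)$ and $b(x)=tf(\varphi(x))$. Both functions are non-decreasing, and $a\le\min\{b,1\}$. Moreover $b(x_0)\ge w$, since $w$ is the integral of $f$ over $[\varphi(x_0),\varphi(x_0)+t]$. For $x<x'$ we have
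$$
\kappa_t(x)-\kappa_t(x')\le a(x)\Big(\frac1{b(x)}-\frac1{b(x')}\Big)\le\int_{b(x)}^{b(x')}\frac{\min\{v,1\}}{v^2}\dd v .
$$
So the negative variation of $\kappa_t$ on $[x_0,1)$ is at most
$$
\int_w^\infty\frac{\min\{v,1\}}{v^2}\dd v=1+\log(1/w).
$$
As $0\le\kappa_t\le1$, the positive variation exceeds the negative one by at most $1$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{dep}]
Let $A,B\in\Car^2$ satisfy $d_\infty(A,B)\le\delta$. Since $D_2$, $\zeta_1$ and $r$ are continuous with respect to $D_1$, Theorem \ref{main} allows us to assume that the generators are regular. Fix $y\in(0,1)$ and write
$$
k_A=\partial_1A(\cdot,y),\qquad k_B=\partial_1B(\cdot,y),\qquad\Delta=A(\cdot,y)-B(\cdot,y).
$$
For $w\in[2\delta,1]$ let $x_w$ be the largest $x\in[0,1]$ with $x-A(x,y)\le w$. Since $|\Delta'|\le(1-k_A)+(1-k_B)$, we have
\begin{equation}\label{eq:left}
\int_0^{x_w}(1-k_A)\dd x\le w,\qquad\int_0^{x_w}|\Delta'|\dd x\le2w+\delta.
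\end{equation}
If $x_w<1$, then $x_w-A(x_w,y)=w$ and $x_w-B(x_w,y)\ge w/2$. Integration by parts, together with $\Delta(1)=0$ and Lemma \ref{variation}, gives
\begin{equation}\label{eq:right}
\Big|\int_{x_w}^1\Delta'\,(k_A\pm k_B)\dd x\Big|\le\delta\Big(8+4\log\frac2w\Big).
\end{equation}
This is trivially true if $x_w=1$. Taking $w=2\delta$ in \eqref{eq:left} and \eqref{eq:right} and integrating over $y$, we obtain
$$
\max\Big\{D_2^2(A,B),\ \tfrac16|r(A)-r(B)|\Big\}\le\delta\Big(18+4\log\frac1\delta\Big).
$$

To treat $\zeta_1$, let $E=\{x:k_A(x)<y\}$. We have $|k_A-y|-|k_B-y|\le(1-2\cdot\mathbf 1_E)\Delta'$ and $\int_0^1\Delta'\dd x=0$. Hence
\begin{equation}\label{eq:zeta}
\int_0^1|k_A-y|\dd x-\int_0^1|k_B-y|\dd x\le2\int_E|\Delta'|\dd x.
\end{equation}
By \eqref{eq:left}, $\lambda(E\cap[0,x_w])\le w/(1-y)$. Let $n\ge0$ be maximal with $2^{-n}\ge2\delta$, and cut $[0,1]$ at the points $x_{2^{-j}}$, $0\le j\le n$; note that $x_1=1$. On the leftmost part we use \eqref{eq:left}. On $[x_{2^{-j}},x_{2^{1-j}}]$ we use the Cauchy--Schwarz inequality and \eqref{eq:right} with the minus sign. This gives
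$$
\int_E|\Delta'|\dd x\lesssim\delta+\sum_{j=1}^n\Big(\frac{2^{-j}}{1-y}\Big)^{1/2}(j\delta)^{1/2}\lesssim\Big(\frac\delta{1-y}\Big)^{1/2}.
$$
Integrating \eqref{eq:zeta} over $y$ and exchanging the roles of $A$ and $B$ yields $|\zeta_1(A)-\zeta_1(B)|\lesssim\sqrt\delta$.
\end{proof}

The following example provides all three lower bounds and completes the proof of Theorem \ref{dep}.

\begin{Ex}
For $N\in2\pi\mathbb N$ with $N\ge96$ put
$$
\gamma(u)=u+N^{-2}\big(1-\cos(N\sqrt u)\big),\qquad q(u)=\frac{\sin(N\sqrt u)}{2N\sqrt u}.
$$
Then $\gamma(0)=0$, $\gamma(1)=1$ and $\gamma'=1+q\in[\frac12,\frac32]$. Moreover
$$
(u\gamma'(u))'=1+\tfrac12q(u)+\tfrac14\cos(N\sqrt u)\ge\tfrac12 .
$$
So $\psi(s)=\gamma(e^{-s})$ is a convex generator, and $A=C_\psi$ satisfies $d_\infty(A,\Pi)\le6N^{-2}$ by \eqref{eq:lip}. Differentiating $A(\gamma(u),\gamma(v))=\gamma(uv)$ gives
\begin{equation}\label{eq:ex}
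\partial_1A(\gamma(u),\gamma(v))-\gamma(v)=\frac{v\,(q(uv)-q(u))}{\gamma'(u)}+v-\gamma(v).
\end{equation}

Fix $u\le1$ with $R:=N\sqrt u\ge8\pi$. As $v$ runs through $[\frac14,1]$, the argument $R\sqrt v$ covers at least two full periods of the sine. Hence each of the two sets $\{v\in[\frac14,1]:\pm\sin(R\sqrt v)\ge\frac12\}$ has measure at least $\frac1{12}$. On one of them $q(uv)q(u)\le0$, so that $|q(uv)-q(u)|\ge1/(4R)$. There the absolute value of \eqref{eq:ex} is at least
$$
\frac1{24R}-\frac2{N^2}\ge\frac1{48R}.
$$
Since $\gamma'\ge\frac12$, a change of variables shows that for $p\in\{1,2\}$,
$$
D_p^p(A,\Pi)\gtrsim\int_{(8\pi/N)^2}^1(N\sqrt u)^{-p}\dd u .
$$
Thus $\zeta_1(A)\gtrsim N^{-1}$ and $r(A)=6D_2^2(A,\Pi)\gtrsim N^{-2}\log N$. For small $\delta$, choose the least $N$ with $6N^{-2}\le\delta$. Then $\zeta_1(A)\gtrsim\sqrt\delta$ and $r(A)\gtrsim\delta\log(1/\delta)$, while $\zeta_1(\Pi)=r(\Pi)=0$.
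\end{Ex}

\section{Extreme Value copulas}
Let $\Cev$ be the family of bivariate Extreme Value copulas
$$
C_P(x,y)=(xy)^{P(\log x/\log(xy))},
$$
where the Pickands function $P$ is convex and satisfies $\max\{u,1-u\}\le P(u)\le1$. These copulas are stochastically increasing, that is, their sections $C_P(\cdot,y)$ are concave \cite{Garralda}. The same holds in $\Ccm^2$, by \eqref{eq:kappa} and the convexity of $\log f$. The upper bounds below are a routine quantitative form of the convergence result for such copulas in \cite{SS}, and we claim no novelty for them.

\begin{Prop}\label{ev}
We have $\Omega_{D_1}(\Cev,\delta)\asymp\sqrt\delta$. For $\mathcal F\in\{\Cev,\Ccm^2\}$ we have $\Omega_{\zeta_1}(\mathcal F,\delta)\asymp\Omega_r(\mathcal F,\delta)\asymp\delta$.
\end{Prop}
\begin{proof}
Let $A,B$ be stochastically increasing with $d_\infty(A,B)\le\delta$. In the notation of Section 5, $k_A$ and $k_B$ have total variation at most $1$. Integration by parts gives $|\int_0^1\Delta'(k_A\pm k_B)\dd x|\le2\delta$. Hence $D_1(A,B)\le D_2(A,B)\le\sqrt{2\delta}$ and $|r(A)-r(B)|\le12\delta$. By concavity,
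$$
\int_0^1|k_A-y|\dd x=2\max_x\big(A(x,y)-xy\big),
$$
so $|\zeta_1(A)-\zeta_1(B)|\le6\delta$.

For the lower bounds note that $d_\infty(C_P,C_Q)\le\|P-Q\|_\infty$, because $z^a|\log z|\le1$ for $z\in(0,1)$ and $a\ge\frac12$. Convex combinations of two Pickands functions, or of two generators, therefore give a $d_\infty$-Lipschitz path in $\mathcal F$ from $\Pi$ to a fixed copula $C\ne\Pi$. Divide this path into $O(1/\delta)$ steps of length at most $\delta$. Since $\zeta_1(C)>0$ and $r(C)>0$, each of the two measures changes by $\gtrsim\delta$ in some step.

Finally, for $N\in2\pi\mathbb N$ put
$$
P(u)=1-\tfrac12u(1-u),\qquad Q(u)=P(u)+N^{-2}(1-\cos Nu).
$$
Both functions are convex, with value $1$ and slopes $\mp\frac12$ at the endpoints. So they are Pickands functions, and $d_\infty(C_P,C_Q)\le2N^{-2}$. Let $y\in[\frac14,\frac12]$. As $x$ runs through $[y^2,y]$, the argument $u=\log x/\log(xy)$ runs through $[\frac12,\frac23]$, and $xy$ stays in $[\frac1{64},\frac14]$. The difference $C_P-C_Q$ vanishes when $\cos Nu=1$ and is $\gtrsim N^{-2}$ when $\cos Nu=-1$. By \eqref{eq:V}, $D_1(C_P,C_Q)\gtrsim N^{-1}$ for large $N$. We choose the least $N$ with $2N^{-2}\le\delta$.
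\end{proof}

\section{Consequences for estimation}
B\"ucher and Dette \cite{BD} showed that, without restrictions on the copula, there are no meaningful uniformly valid confidence intervals for $r$. Our upper bounds do not depend on the generator, so they provide such intervals in the Archimedean model.

Consider an i.i.d.\ sample of size $n$ from a distribution with continuous marginals and copula $C$. Let $\hat E_n$ be the multilinearly interpolated empirical copula. As $\hat E_n$ depends only on the ranks, we may assume that the marginals are uniform. If $H_n$ denotes the empirical distribution function, the Lipschitz property gives
$$
d_\infty(\hat E_n,C)\le(d+1)\|H_n-C\|_\infty+d/n.
$$
By \cite{Kiefer}, $\mathbb P(\sqrt n\|H_n-C\|_\infty>u)\lesssim e^{-u^2}$ for all $n$, $u>0$ and $C$. Hence for every $\alpha\in(0,1)$ there is a constant $c=c(d,\alpha)$ such that $d_\infty(\hat E_n,C)\le c/\sqrt n$ with probability at least $1-\alpha$, for all $n$ and $C$. Put
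$$
\mathcal R_n=\{A\in\Car^d:d_\infty(A,\hat E_n)\le c/\sqrt n\}.
$$
Applying Theorems \ref{main}, \ref{cm} and \ref{dep} with $\delta=2c/\sqrt n$ gives the following result.

\begin{Cor}
For every $C\in\Car^d$ and every $n$ we have $\mathbb P(C\in\mathcal R_n)\ge1-\alpha$. Moreover, the following bounds hold as $n\to\infty$, with constants depending only on $d$ and $\alpha$.
\begin{enumerate}
\item[(a)] The $D_\infty$-diameter of $\mathcal R_n$ is $O\big((n^{-1/2}\log n)^{1-1/d}\big)$.
\item[(b)] The $D_\infty$-diameter of $\mathcal R_n\cap\Ccm^d$ is $O(n^{-1/2}\log^2n)$.
\item[(c)] For $d=2$, the confidence sets $r(\mathcal R_n)$ and $\zeta_1(\mathcal R_n)$ have diameters $O(n^{-1/2}\log n)$ and $O(n^{-1/4})$, respectively.
\end{enumerate}
\end{Cor}

We do not claim that these statistical rates are minimax optimal. Our lower bounds show that better uniform rates cannot be deduced from a $d_\infty$-error of order $n^{-1/2}$ alone.

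\begin{thebibliography}{99}

\bibitem{AF}
Ansari, J. and S.~Fuchs (2025).
On continuity of Chatterjee's rank correlation and related dependence measures.
arXiv:2503.11390.

\bibitem{AW}
Ansari, J. and J.~Wiesel (2026).
Dependence measures via adapted optimal transport: stability and rates of convergence.
arXiv:2606.07354.

\bibitem{BD}
B\"ucher, A. and H.~Dette (2024).
On the lack of weak continuity of Chatterjee's correlation coefficient.
arXiv:2410.11418.

\bibitem{CS}
Charpentier, A. and J.~Segers (2008).
Convergence of Archimedean copulas.
\emph{Statist. Probab. Lett.} 78, 412--419.

\bibitem{Chatterjee}
Chatterjee, S. (2021).
A new coefficient of correlation.
\emph{J. Amer. Statist. Assoc.} 116, 2009--2022.

\bibitem{DSS}
Dette, H., K.~F. Siburg, and P.~A. Stoimenov (2013).
A copula-based non-parametric measure of regression dependence.
\emph{Scand. J. Stat.} 40, 21--41.

\bibitem{DeVore}
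DeVore, R.~A. (1998).
Nonlinear approximation.
\emph{Acta Numer.} 7, 51--150.

\bibitem{DT}
Dietrich, N. and W.~Trutschnig (2026).
Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas.
arXiv:2607.19087.

\bibitem{FT}
Fern\'andez S\'anchez, J. and W.~Trutschnig (2015).
Conditioning based metrics on the space of multivariate copulas, their interrelation with uniform and levelwise convergence and Iterated Function Systems.
\emph{J. Theoret. Probab.} 28, 1311--1336.

\bibitem{Garralda}
Garralda Guillem, A.~I. (2000).
Structure de d\'ependance des lois de valeurs extr\^emes bivari\'ees.
\emph{C. R. Acad. Sci. Paris S\'er. I Math.} 330, 593--596.

\bibitem{Kasper}
Kasper, T.~M. (2022).
On convergence and singularity of conditional copulas of multivariate Archimedean copulas, and estimating conditional dependence.
arXiv:2211.02503.

\bibitem{KDT}
Kasper, T.~M., N.~Dietrich, and W.~Trutschnig (2022).
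On convergence and mass distributions of multivariate Archimedean copulas and their interplay with the Williamson transform.
arXiv:2210.11868.

\bibitem{KFT}
Kasper, T.~M., S.~Fuchs, and W.~Trutschnig (2021).
On weak conditional convergence of bivariate Archimedean and Extreme Value copulas, and consequences to nonparametric estimation.
\emph{Bernoulli} 27, 2217--2240. arXiv:2006.07131.

\bibitem{Kiefer}
Kiefer, J. (1961).
On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm.
\emph{Pacific J. Math.} 11, 649--660.

\bibitem{MN}
McNeil, A.~J. and J.~Ne\v{s}lehov\'a (2009).
Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions.
\emph{Ann. Statist.} 37, 3059--3097.

\bibitem{Nelsen}
Nelsen, R.~B. (2006).
\emph{An Introduction to Copulas}, 2nd ed. New York: Springer.

\bibitem{SS}
Siburg, K.~F. and C.~Strothmann (2021).
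Stochastic monotonicity and the Markov product for copulas.
\emph{J. Math. Anal. Appl.} 503, 125348.

\bibitem{Tedesco}
Tedesco, L. (2026).
Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate.
arXiv:2612.01374.

\bibitem{T11}
Trutschnig, W. (2011).
On a strong metric on the space of copulas and its induced dependence measure.
\emph{J. Math. Anal. Appl.} 384, 690--705.

\end{thebibliography}

\end{document}
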